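\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ECP}{\mathcal{ECP}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Exact facet conditions for the Equitable Coloring Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\'endez-D\'iaz, Nasini and Sever\'in introduced five families of valid inequalities for the equitable coloring polytope and gave sufficient conditions for them to define facets. We give necessary and sufficient conditions for all five families. We also determine all the facets that contain a face $x_{uj}=w_j$. Apart from nonnegativity and block inequalities, they correspond to the facets of a Minkowski sum of polytopes on the neighborhood of $u$. Finally, we show that facet-defining 2-rank inequalities for color $j$ in a graph of order $n$ can be recognized in polynomial time when $j\ge n/3$, and that the problem is NP-complete for $j=\lceil n/3\rceil-1$.
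\end{abstract}

\section{Introduction and preliminaries}

The \emph{Equitable Coloring Problem}, due to Meyer \cite{Meyer}, asks for a coloring of a graph with as few colors as possible and with classes of nearly equal size.

Let $G=(V,E)$ have $n$ vertices, and write $[k]=\{1,\dots,k\}$. A \emph{$k$-eqcol} is a partition of $V$ into nonempty stable sets $C_1,\dots,C_k$, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. We call $k$ its \emph{level}, and $c(v)$ denotes the color of $v$. All colorings in this paper are equitable. Let $K$ be the set of levels that occur, so that $\chi_{eq}(G)=\min K$. Let $\C_j$ be the family of sets that are a class of some coloring of level \emph{at least} $j$. We write $\overline G$ for the complement of $G$, $\Delta$ for the maximum degree of $G$, $\alpha(S)$ for the stability number of $G[S]$, and $\one_S$ for the incidence vector of $S$. We abbreviate $X\setminus\{i\}$ to $X-i$.

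Polyhedral methods for this problem have used the representatives model \cite{BFNR} and the assignment model of M\'endez-D\'iaz and Zabala \cite{MZ}. For the polytope $\ECP$ of the latter, M\'endez-D\'iaz, Nasini and Sever\'in \cite{MNS11} introduced the 2-rank, subneighborhood, $S$-color, outside-neighborhood and clique-neighborhood inequalities, each with sufficient conditions for defining a facet. Their full paper \cite{MNS14} adds lower bounds on the dimensions of the faces and a necessary condition for the outside-neighborhood inequalities. It also characterizes the facet-defining block inequalities. To our knowledge, no characterization was known for any of the five families.

We give these characterizations in Propositions \ref{P:rank}, \ref{P:sub}, \ref{P:color}, \ref{P:out} and \ref{P:clique}. For the 2-rank and $S$-color inequalities they are purely combinatorial. For the other three they consist of combinatorial conditions and one rank condition in fewer than $n$ variables, and they become explicit for colors $j\ge\Delta+2$ (Corollary \ref{C:sparse}). The first two families are treated through Theorem \ref{T:main}, which describes a larger class of facets with arbitrary weights. Section \ref{S:comp} deals with recognition and separation.

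\section{Facets of the polytope $\ECP$}

As in \cite{MNS11}, we suppose that $n\ge5$ and $2\le\chi_{eq}(G)\le n-2$. An optimal coloring then has two classes of size at least two, so $\overline G$ has two disjoint edges. Hence $n-2,n-1,n\in K$, and for every vertex $u$ there is a stable pair in $V-u$.

A $k$-eqcol is represented by the binary vector $(x,w)$ in which $x_{vl}=1$ if and only if $c(v)=l$, and $w_l=1$ if and only if $l\le k$, for $v\in V$ and $l\in[n]$. The polytope $\ECP$ is the convex hull of these vectors. Its dimension is $n^2-n+|K|-2$ \cite[Theorem 4]{MNS14}. With $w_{n+1}=0$, put
\[
y_l=\sum_{v\in V}x_{vl},\qquad z_r=w_r-w_{r+1}.
\]
Thus $y_l=|C_l|$, and $z_r$ indicates that the level is $r$. On $\ECP$, every linear inequality can be written as $A\cdot x\le\sum_{r\in K}\beta_rz_r$ with $A\in\R^{V\times[n]}$. A coloring is \emph{tight} if it satisfies the inequality with equality. A matrix $\lambda$ is \emph{trivial} if $\lambda\cdot x=\sum_v\rho_v\sum_lx_{vl}+\sigma y_n$ for some $\rho\in\R^V$ and $\sigma\in\R$.

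The first lemma is an instance of the standard relation between a Cayley polytope and its layers (see \cite{HRS}).

\begin{lemma}\label{L:levels}
Consider a valid inequality whose matrix $A$ is not trivial. Let $\Lambda$ be the space of matrices $\lambda$, modulo the trivial ones, such that for each $r\in K$ the form $\lambda\cdot x$ is constant on the tight $r$-eqcols. If every level in $K$ has a tight coloring, the face defined by the inequality has codimension $\dim\Lambda$ in $\ECP$. Otherwise this face is not a facet.
\end{lemma}

\begin{proof}
In the coordinates $x$ and $(z_r)_{r\in K}$, the polytope has codimension $n+1$ in the affine space $\sum_rz_r=1$. Affine equations on that space have a unique form $\lambda\cdot x=\sum_r\mu_rz_r$. If such an equation holds on a face that meets every level, then $\lambda$ determines $\mu$, and $\lambda$ can be any matrix that is constant on each level of the face. The trivial matrices form a space of dimension $n+1$ and are constant on every level, so they give exactly the equations of $\ECP$. This proves the first claim. If level $r$ has no tight coloring, the face lies in the proper face $z_r=0$. If it were a facet, the inequality would be a multiple of $z_r\ge0$ up to equations of $\ECP$, and $A$ would be trivial.
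\end{proof}

Given a vertex $u$ and a color $j\le n-1$, a \emph{cross} $(p,q)$ is the matrix of a form
\[
\sum_{v\ne u}p_vx_{vj}+\sum_{l\ne j}q_lx_{ul}.
\]
No nonzero cross is trivial. We write $p(C)$ for the sum of the entries of $p$ indexed by vertices of $C$. The next proof uses color exchanges at levels $n$ and $n-1$, in the manner of \cite{MZ,MNS14}.

\begin{lemma}\label{L:cross}
Let $\lambda\cdot x$ be constant on the $n$-eqcols with $C_j=\{u\}$. Then, modulo trivial matrices, $\lambda\cdot x$ is a cross plus $\sum_{l\in[n-1]-j}\tau_ly_l$. A common constant can be added to all $\tau_l$ by changing the cross. If $\lambda\cdot x$ is also constant on the $(n-1)$-eqcols with $C_j=\{u\}$, one can take $\tau=0$.
\end{lemma}

\begin{proof}
Exchanging two colors gives $\lambda_{vl}+\lambda_{v'l'}=\lambda_{vl'}+\lambda_{v'l}$ for $v,v'\ne u$ and $l,l'\ne j$. Hence $\lambda_{vl}=\rho_v+\tau_l$ for $v\ne u$ and $l\ne j$, and a constant can be moved between $\rho$ and $\tau$. With $\rho_u=\lambda_{uj}$ and $\tau_j=0$, the matrix $(\lambda_{vl}-\rho_v-\tau_l)$ is a cross, and $\tau_ny_n$ is trivial. For the last claim, let $C_j=\{u\}$ and give any color $l\in[n-1]-j$ to a stable pair in $V-u$. The cross vanishes on this $(n-1)$-eqcol, and the remaining sum is a constant plus $\tau_l$. So these $\tau_l$ are all equal.
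\end{proof}

\subsection*{Facets obtained from a neighborhood}

Fix a vertex $u$ with $N(u)\neq\varnothing$ and a color $j\le n-1$. For $l\in[n]$ and $a\in\R^{N(u)}$, define
\[
T_l=\operatorname{conv}\{\one_{C\cap N(u)}: C\in\C_{\max\{l,j\}},\ u\notin C\}\subset\R^{N(u)},
\qquad h_l(a)=\max_{t\in T_l}a\cdot t .
\]
Then $T_1=\dots=T_j\supset\dots\supset T_n$. The polytope $T_{n-1}$ is full-dimensional: it contains all unit vectors, and a stable pair in $V-u$ shows that it also contains $0$ or a sum of two unit vectors. Let $T=T_j+\dots+T_n$ be the Minkowski sum. We write $T^a$ and $T_l^a$ for the faces on which $a$ is maximized.

\begin{theorem}\label{T:main}
\emph{(i)} For every nonzero $a\in\R^{N(u)}$, the \emph{weighted neighborhood inequality}
\begin{equation}\label{E:weighted}
h_j(a)x_{uj}+\sum_{v\in N(u)}a_vx_{vj}+\sum_{l=j+1}^n\bigl(h_j(a)-h_l(a)\bigr)x_{ul}\le h_j(a)w_j
\end{equation}
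is valid for $\ECP$, and its face has codimension $|N(u)|-\dim T^a$. In particular, it defines a facet if and only if $a$ is an outer normal of a facet of $T$.

\emph{(ii)} Every facet of $\ECP$ that contains the face $x_{uj}=w_j$ is defined by an inequality \eqref{E:weighted}, by some $x_{ul}\ge0$, or by a block inequality $\sum_{l\ge i}x_{ul}\le w_i$.
\end{theorem}

\begin{proof}
Let $F_0$ be the face $x_{uj}=w_j$. Its colorings are those of level less than $j$ and those with $c(u)=j$, so it meets every level. Let $k_0$ be the largest element of $K$ below $j$, or $0$ if there is none.

By Lemma \ref{L:cross}, an affine function on $\ECP$ that vanishes on $F_0$ is a cross $(p,q)$ minus some $\sum_r\mu_rz_r$. Comparing $C_j=\{u\}$ with $C_j=\{u,v\}$ at level $n-1$ gives $p_v=0$ for $v\notin N[u]$. It follows that $\mu_r=0$ for $r\ge j$. Level $k_0$ gives $q_1=\dots=q_{k_0}$. So the function takes the values
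\[
\varphi_{p,q}=\begin{cases}0&\text{on the colorings in }F_0,\\ p(C_j)+q_{c(u)}&\text{on the other colorings.}\end{cases}
\]
Conversely, every $p\in\R^{N(u)}$ and every $q$ that is constant on $[k_0]$ give such an affine function: take the cross and, if $k_0>0$, subtract $q_1(1-w_j)$.

Fix $l\ne j$. Since colors can be permuted, the vectors $\one_{C_j\cap N(u)}$ of the colorings outside $F_0$ with $c(u)=l$ are exactly the generators of $T_l$. As $T_l$ is full-dimensional for $l<n$, the function $\varphi_{p,q}$ determines $(p,q)$. Moreover, $\varphi_{p,q}\le0$ is valid if and only if
\[
\varepsilon_l:=-h_l(p)-q_l\ge0\qquad\text{for all }l\ne j .
\]

Inequality \eqref{E:weighted} is $\varphi_{a,-h(a)}\le0$, so it is valid and its face contains $F_0$. A function $\varphi_{p,q}$ vanishes on this face if and only if $p$ has the constant value $-q_l$ on $T_l^a$ for each $l\ne j$. The polytope $T_j$ occurs among these $T_l$, because $T_j=T_1$ if $j\ge2$ and $T_1=T_2$ if $j=1$. Since $T^a=T_j^a+\dots+T_n^a$, these functions correspond bijectively to the vectors $p$ that are constant on $T^a$. This proves (i).

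For any valid $\varphi_{p,q}\le 0$ we have
\begin{equation}\label{E:split}
\varphi_{p,q}=\varphi_{p,-h(p)}+\varphi_{0,-\varepsilon},\qquad
\varphi_{0,-\varepsilon}=-\sum_{l>k_0,\ l\ne j}\varepsilon_lx_{ul}
+\varepsilon_1\Bigl(\sum_{l>k_0}x_{ul}-w_{k_0+1}\Bigr),
\end{equation}
where the last term is omitted if $k_0=0$. If a sum of valid inequalities defines a facet, each summand that is not an equation of $\ECP$ defines the same facet. This proves (ii).
\end{proof}

Thus every facet of every $T_l$ with $l<n$ gives a facet of $\ECP$. So does $a=\one_{N(u)}$, with no further hypothesis on $G$, because $T_n^a$ then contains all unit vectors. For ordinary coloring, facets built from stable set inequalities around a vertex appear in \cite{CCF,MZ}.

Two consequences of the proof will be used below. First, \eqref{E:weighted} defines a facet exactly when the only vectors that are constant on each $T_l^a$ are the multiples of $a$. Second, a valid inequality $\varphi_{p,q}\le0$ with $p\ne0$ and $\varepsilon\ne0$ does not define a facet, since the two summands in \eqref{E:split} are not proportional.

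We now take the five families in turn. They are all valid for $\ECP$ \cite{MNS11,MNS14}.

\begin{proposition}\label{P:rank}
Let $j\le n-1$, let $S\subset V$ satisfy $\alpha(S)=2$, and let $Q$ be the set of universal vertices of $G[S]$. The \emph{2-rank inequality}
\[
\sum_{v\in S\setminus Q}x_{vj}+2\sum_{v\in Q}x_{vj}\le2w_j
\]
defines a facet of $\ECP$ if and only if the following conditions hold:
\begin{itemize}
\item $|Q|\ge2$,
\item $\overline G[S\setminus Q]$ has no bipartite component,
\item every $v\in V\setminus S$ with $Q\subset N(v)$ lies in some $C\in\C_j$ with $|C\cap S|=2$ such that either $|C|=3$, or $|C|=4$ and $C\ne V\setminus N(v)$.
\end{itemize}
If $Q=\{u\}$, the inequality obtained by adding $x_{un}$ to the left side defines a facet if and only if the third condition holds.
\end{proposition}

The first two conditions are among the hypotheses in \cite{MNS11}. In place of the third, that paper asks for a class of size three at level $\lceil n/2\rceil-1$.

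\begin{proof}
If $Q=\varnothing$, no $n$-eqcol is tight and Lemma \ref{L:levels} applies. So choose $u\in Q$ and put
\[
R=S\setminus Q,\qquad W=\{v\notin S:Q\subset N(v)\},\qquad \mathcal H=\{C\in\C_j:|C\cap S|=2\}.
\]
The members of $\mathcal H$ avoid $Q$, and they include all stable pairs in $R$. Let $a$ be $2$ on $Q-u$, $1$ on $R$ and $0$ on the rest of $N(u)$. Both cases will reduce to the following system in $\R^W$:
\begin{equation}\label{E:W}
p(C\cap W)=0\qquad(C\in\mathcal H).
\end{equation}

Suppose $|Q|=1$. Then $h_l(a)=2$ for $l<n$ and $h_n(a)=1$. The 2-rank inequality has $\varepsilon_n=1$, so it does not define a facet, and the strengthened inequality is \eqref{E:weighted}. A vector $p$ is constant on $T_n^a$ exactly when its entries on $R$ are equal. After subtracting a multiple of $a$, these entries are $0$, and the remaining conditions are \eqref{E:W}. So we have a facet exactly when \eqref{E:W} has only the zero solution.

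Suppose $|Q|\ge2$. Then $h_l(a)=2$ for all $l$, the 2-rank inequality is \eqref{E:weighted}, and $T_l^a\subset T_j^a$. We have a facet exactly when no nonzero $p$ vanishes on $T_j^a$. This face is generated by $\mathcal H$ and by the members of $\C_j$ that meet $Q-u$. The latter avoid $R\cup W$, and those of size one and two force $p=0$ outside $R\cup W$. The pairs in $\mathcal H$ give $p_s+p_{s'}=0$ for each edge $ss'$ of $\overline G[R]$. These equations force $p=0$ on $R$ exactly when the second condition holds. Given them, the other equations are again \eqref{E:W}.

It remains to show that \eqref{E:W} has only the zero solution exactly when the third condition holds. We use two facts about a set $C\in\C_j$.
\begin{itemize}
\item[(a)] If $|C|\ge5$, every 3-subset of $C$ is in $\C_j$. To see this, cut the rest of $C$ and all other classes into pairs and triples.
\item[(b)] If $|C|=4$ and $t\in C$ has a non-neighbor $t'\notin C$, then $C-t\in\C_j$. Here all other classes have at least three vertices. Take $C-t$ and $\{t,t'\}$ as classes, and cut what remains of each other class into pairs and triples.
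\end{itemize}
Both constructions give an equitable coloring of higher level.

If $v\in W$ satisfies the third condition with $|C|=3$, then \eqref{E:W} gives $p_v=0$. If it does so with $|C|=4$, then $C-v\in\mathcal H$ by (b), and the equations of $C$ and $C-v$ give $p_v=0$.

Now let $v\in W$ violate the condition. If $v$ lies in no member of $\mathcal H$, then $\one_{\{v\}}$ solves \eqref{E:W}. Otherwise, by (a), the only member containing $v$ is $C=V\setminus N(v)=\{s,s',v,t\}$, where $s,s'\in R$ and $t\notin S$. Since $C-t\notin\C_j$, fact (b) gives $N(t)=V\setminus C=N(v)$. Hence $t\in W$, and exchanging $v$ and $t$ is an automorphism of $G$. So $C$ is also the only member of $\mathcal H$ containing $t$, and $\one_{\{v\}}-\one_{\{t\}}$ solves \eqref{E:W}.
\end{proof}

\begin{proposition}\label{P:sub}
Let $j\le n-1$, let $S\subset N(u)$ satisfy $\alpha(S)\ge2$, and put $\gamma_l=\min\{\lceil n/l\rceil,\alpha(S)\}$ and $W=N(u)\setminus S$. The \emph{subneighborhood inequality}
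\[
\gamma_jx_{uj}+\sum_{v\in S}x_{vj}+\sum_{l=j+1}^n(\gamma_j-\gamma_l)x_{ul}\le\gamma_jw_j
\]
defines a facet of $\ECP$ if and only if the following conditions hold:
\begin{itemize}
\item whenever $\max\{j,2\}\le r<n$ and $\gamma_r>\gamma_{r+1}$, some $r$-eqcol has a class with $\gamma_r$ vertices in $S$,
\item $W=\varnothing$, or the vectors $\one_{C\cap W}$ with $C\in\C_j$ and $|C\cap S|=\alpha(S)$ affinely span $\R^W$.
\end{itemize}
\end{proposition}

\begin{proof}
The inequality is $\varphi_{a,q}\le0$ with $a=\one_S$ and $q_l=-\gamma_{\max\{l,j\}}$. A facet requires $\varepsilon=0$, that is, $h_l(a)=\gamma_l$ for all $l\ge\max\{j,2\}$. Both sequences are nonincreasing, $h_l(a)\le\gamma_l$, and $h_n(a)=\gamma_n=1$. So it suffices to have equality at the indices $r$ with $\gamma_r>\gamma_{r+1}$. At such an index, no coloring of higher level has a class with $\gamma_r$ vertices in $S$. Hence $\varepsilon=0$ is equivalent to the first condition.

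Assume this condition, so that the inequality is \eqref{E:weighted}. A vector $p$ is constant on $T_n^a$ exactly when its entries on $S$ are equal. After subtracting a multiple of $a$, they are $0$. Let $l\ge\max\{j,2\}$. If $\gamma_l<\alpha(S)$, the classes that generate $T_l^a$ have $\lceil n/l\rceil$ vertices in $S$. They therefore lie inside $S$ and impose nothing on $p$. For the other $l$ we have $T_l^a\subset T_j^a$, and $T_j^a$ is generated by the classes in the second condition. Thus the only remaining requirement is that $p(C\cap W)$ be constant over these classes. This forces $p=0$ exactly when the second condition holds.
\end{proof}

\subsection*{Facets obtained from the class sizes}

Put $m_k=k\lceil n/k\rceil-n$. If $k$ does not divide $n$, a $k$-eqcol has $m_k$ \emph{small} classes, of size $\lfloor n/k\rfloor$, and $0<m_k<k$.

\begin{proposition}\label{P:color}
Let $S\subset[n]$ and $\bar S=[n-1]\setminus S$. Put $d_k=|S\cap[k]|$ and $b_{Sk}=d_k\lfloor n/k\rfloor+\min\{d_k,n-k\lfloor n/k\rfloor\}$. The \emph{$S$-color inequality}
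\[
\sum_{l\in S}y_l\le\sum_{k=1}^nb_{Sk}z_k
\]
is an equation of $\ECP$ if $\bar S$ is $\varnothing$ or $[n-1]$. Otherwise it defines a facet if and only if one of the following conditions holds:
\begin{itemize}
\item $|\bar S|=1$,
\item some $k\in K$ satisfies $k\ge\max\bar S$ and $0<m_k<|\bar S|$.
\end{itemize}
Moreover, every facet that contains the face $w_n=1$ is defined by an $S$-color inequality or by some $z_k\ge0$.
\end{proposition}

\begin{proof}
The number $b_{Sk}$ is the maximum of the left side at level $k$. So every level has a tight coloring, and the claim about equations is clear. Suppose that $\bar S$ is neither $\varnothing$ nor $[n-1]$. All $n$-eqcols are tight. Exchanging colors as in Lemma \ref{L:cross}, we can represent each element of $\Lambda$ by $\sum_{l<n}\tau_ly_l$, where $\tau$ is unique up to an additive constant.

Levels that divide $n$ impose nothing on $\tau$. At any other level $k$, a coloring is tight when as many small classes as possible have colors in $\bar S$. If $m_k<|\bar S\cap[k]|$, the resulting condition is that $\tau$ be constant on $\bar S\cap[k]$. If $m_k>|\bar S\cap[k]|$, it is that $\tau$ be constant on $S\cap[k]$. In case of equality there is no condition.

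We have $m_{n-1}=n-2\ge|\bar S|$, with equality only if $|S\cap[n-1]|=1$. So $\tau$ is constant on $S\cap[n-1]$, and we take this constant to be $0$. The remaining conditions make $\tau$ constant on certain nested sets $\bar S\cap[k]$. They leave a space of dimension one exactly when $|\bar S|=1$ or one of these sets is $\bar S$. Now apply Lemma \ref{L:levels}.

The last claim follows from the greedy argument of Edmonds \cite{Ed70}. An inequality that is tight on all $n$-eqcols can be written as $\sum_{l<n}\tau_ly_l\le\sum_k\beta_kz_k$ with $\tau\ge0$. Write $\tau=\sum_i\theta_i\one_{S_i}$ with $\theta_i>0$ and nested sets $S_i$. At each level, give the larger classes to the colors with the largest $\tau_l$. This coloring is tight for all the $S_i$-color inequalities, so validity implies $\beta_k\ge\sum_i\theta_ib_{S_ik}$ for $k\in K$. The inequality is therefore a nonnegative combination of the $S_i$-color inequalities and the inequalities $z_k\ge0$.
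\end{proof}

This also corrects a boundary case of the sufficient condition printed in \cite{MNS11}. That condition holds for $G=K_{2,2,2}$ and $S=\{3,4,5,6\}$. But here $|\bar S|=2$ and no $k\in K$ has $m_k=1$, so the face is not a facet.

\medskip
In the last two families the tight colorings have a common structure. Fix $u$ and $j\le n-2$. The set $[n]$ will be partitioned into intervals, called \emph{segments}, with $[j]$ inside the first and $n-1,n$ inside the last. For each $r\ge j$ with $r\ne n-1$ there will be two families of classes of $r$-eqcols: $\U_r$, whose members contain $u$, and $\D_r$, whose members do not. Both are empty if $r\notin K$. They will have the following property.
\begin{itemize}
\item[$(*)$] All colorings of level less than $j$ are tight. For $r\ge j$ with $r\ne n-1$, an $r$-eqcol is tight if and only if either $C_j\in\U_r$, or $C_j\in\D_r$ and $c(u)$ is in the segment of $r$.
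\end{itemize}
Call a level $r$ \emph{double} if $\U_r$ and $\D_r$ are both nonempty. We shall use two conditions.
\begin{itemize}
\item[(C1)] $\U_r\cup\D_r\ne\varnothing$ for every $r\in K$ with $j\le r\le n-2$.
\item[(C2)] Every segment $I\ne\{j\}$ contains a double level and satisfies $\D_{\max I}\ne\varnothing$.
\end{itemize}
Given $W\subset V-u$, write $\tr C=\one_{C\cap W}$. Let $L(W)\subset\R^W$ be the space spanned by
\begin{itemize}
\item the vectors $\tr C-\tr{C'}$, where $C$ and $C'$ are in the same $\U_r$ or in the same $\D_r$,
\item the vectors $(\tr U-\tr D)-(\tr{U'}-\tr{D'})$, where $(U,D)\in\U_r\times\D_r$, $(U',D')\in\U_{r'}\times\D_{r'}$, and $r,r'$ are in the same segment.
\end{itemize}
Let $\Lambda(W)$ be the space of crosses $(p,q)$ with $p$ supported on $W$ that are constant on the tight $r$-eqcols for each $r\ne n-1$.

\begin{lemma}\label{L:segments}
Assume $(*)$. The map $(p,q)\mapsto p$ on $\Lambda(W)$ has image $L(W)^\perp$. It is injective if and only if \emph{(C2)} holds.
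\end{lemma}

\begin{proof}
Let $r\ge j$, $r\ne n-1$, be a level in the segment $I$. The values of a cross on the tight $r$-eqcols are $p(U)$ for $U\in\U_r$, and $p(D)+q_l$ for $D\in\D_r$ and $l\in(I-j)\cap[r]$. The color $l=\min(I-j)$ is available for every such $r$. For $j=1$ this uses $1\notin K$.

If $(p,q)\in\Lambda(W)$, then $p$ is constant on each family, and $p(U)-p(D)=q_{\min(I-j)}$ at every double level in $I$. Hence $p\perp L(W)$. Conversely, let $p\perp L(W)$. On each $I-j$ let $q$ be the common value of $p(U)-p(D)$, or $0$ if $I$ has no double level. Then $(p,q)\in\Lambda(W)$. The levels below $j$ cause no difficulty because $q$ is constant on $[j-1]$.

Now let $p=0$. Under (C2), level $\max I$ makes $q$ constant on $I-j$, and a double level makes this constant $0$. So the map is injective. If a segment $I\ne\{j\}$ has no double level, then $(0,\one_{I-j})\in\Lambda(W)$. If $I$ has a double level but $\D_{\max I}=\varnothing$, then $\max I>j$, and no tight coloring of level other than $n-1$ has $c(u)=\max I$. In that case $(0,\one_{\{\max I\}})\in\Lambda(W)$.
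\end{proof}

\begin{proposition}\label{P:out}
Let $W=V\setminus N[u]$ be nonempty, let $j\le\lfloor n/2\rfloor$, and suppose $\alpha(N(u))\ge\lfloor n/j\rfloor$. Put $f_l=\lfloor n/\max\{l,j\}\rfloor$, and take as segments the maximal intervals on which $f$ is constant. Among the classes of $r$-eqcols, let $\U_r$ consist of those of size $f_r$ that contain $u$, and $\D_r$ of those inside $N(u)$. The \emph{outside-neighborhood inequality}
\[
(f_j-1)x_{uj}-\sum_{v\in W}x_{vj}+\sum_{l=j+1}^n(f_j-f_l)x_{ul}\le\sum_{r=j+1}^n(f_j-f_r)z_r
\]
defines a facet of $\ECP$ if and only if \emph{(C1)} and \emph{(C2)} hold and $\dim L(W)=|W|-1$.
\end{proposition}

\begin{proof}
Below level $j$ both sides vanish. At a level $r\ge j$, the slack is $|C_j|-f_r$ if $c(u)=j$, and $|C_j\cap W|+f_{c(u)}-f_r$ otherwise. This gives $(*)$, and the same description holds at level $n-1$. In particular, all colorings of level $n-1$ or $n$ with $C_j=\{u\}$ are tight. So (C1) says that every level has a tight coloring, and by Lemma \ref{L:cross} we may regard $\Lambda$ as a space of crosses.

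Let $(p,q)\in\Lambda$. Level $n$ gives $p_v+q_l=0$ for $v\in N(u)$ and $l>n/2$. So, for some $\pi$, we have $p=\pi$ on $N(u)$ and $q=-\pi$ on the last segment. At level $n-1$, compare $C_j=\{u\}$ with a coloring in which $C_j$ is a stable pair in $N(u)$ and $c(u)=n-1$. This gives $0=2\pi-\pi$, so $(p,q)\in\Lambda(W)$.

Conversely, if $(p,q)\in\Lambda(W)$, level $n$ gives $q=0$ on the last segment. The cross then vanishes on all tight $(n-1)$-eqcols. Thus $\Lambda=\Lambda(W)$. This space contains the cross of the inequality itself, which has $p=-\one_W\ne0$. It therefore has dimension one exactly when the map in Lemma \ref{L:segments} is injective and its image has dimension one. Lemma \ref{L:levels} completes the proof.
\end{proof}

We index the last family by an integer $\kappa$, as in \cite{MNS14}. The inequality of \cite{MNS11} is the case $\kappa=\lceil n/k\rceil$ with $j\le k\le n-2$.

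\begin{proposition}\label{P:clique}
Let $Q$ be a nonempty clique disjoint from $N[u]$, and put $P=N(u)\cup Q$ and $W=V\setminus(N[u]\cup Q)$. Put $b_r=\min\{\lceil n/r\rceil,\alpha(N(u))+1\}$, and let $j\le n-2$ and $2\le\kappa\le b_j$. Put $g_l=\min\{\kappa,\max\{2,\lceil n/l\rceil\}\}$, and take as segments the maximal intervals on which $g$ is constant. Let $\U_n=\{\{u\}\}$ and $\D_n=\{\{v\}:v\in P\}$. For $j\le r\le n-2$, among the classes of $r$-eqcols,
\begin{itemize}
\item let $\U_r$ consist of those that contain $u$ and meet $Q$ if $b_r\le\kappa$, and let $\U_r=\varnothing$ otherwise,
\item let $\D_r$ consist of those that avoid $u$ and have $b_r$ vertices in $P$.
\end{itemize}
The \emph{clique-neighborhood inequality}
\[
(\kappa-1)x_{uj}+\sum_{v\in P}x_{vj}+\sum_{l=j+1}^n(\kappa-g_l)x_{ul}+y_{n-1}+y_n
\le\sum_{r=j}^{n-2}\max\{\kappa,b_r\}z_r+(\kappa+1)w_{n-1}
\]
defines a facet of $\ECP$ if and only if \emph{(C1)} and \emph{(C2)} hold and $L(W)=\R^W$.
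\end{proposition}

\begin{proof}
Below level $j$ both sides vanish. At a level $r$ with $j\le r\le n-2$ we have $g_r=\min\{\kappa,b_r\}$ and $|C_j\cap P|\le b_r$. The slack is
\begin{align*}
&(\max\{\kappa,b_r\}-\kappa)+(1-|C_j\cap Q|)&&\text{if }c(u)=j,\\
&(g_{c(u)}-g_r)+(b_r-|C_j\cap P|)&&\text{otherwise,}
\end{align*}
and each bracket is nonnegative. An $n$-eqcol is tight exactly when $C_j=\{u\}$, or $C_j\subset P$ and $g_{c(u)}=2$. This gives $(*)$. At level $n-1$, a coloring with $c(u)=j$ is tight exactly when $C_j$ meets $Q$ or $|C_{n-1}|=2$. Every other tight $(n-1)$-eqcol has $C_j\subset P$ and $g_{c(u)}=2$. Hence (C1) says that every level has a tight coloring. By Lemma \ref{L:levels}, we may assume that it holds.

By Lemma \ref{L:cross}, an element of $\Lambda$ is a cross $(p,q)$ plus $\sum_{l\in[n-1]-j}\tau_ly_l$. Level $n$ shows that, for some $\pi$, we have $p=\pi$ on $P$ and $q_l=-\pi$ for all $l\ne j$ in the last segment.

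We claim that $\tau$ is constant on $[n-2]-j$. If $\kappa\ge3$, take an $(n-2)$-eqcol whose two pairs are $C_j=\{u,v\}$, with $v\in Q$, and a stable pair in $N(u)$. If $\kappa=2$, take any tight $(n-2)$-eqcol. It has $|C_j|=2$, and in this case there is only one segment, so $q$ is constant. In both cases, permuting the colors in $[n-2]-j$ preserves tightness and the value of the cross. The second pair can receive any of these colors, which proves the claim.

Every element of $\Lambda$ is therefore a cross plus a multiple of $y_{n-1}$. The left side of the inequality has this form with multiplier $1$, and $y_{n-1}$ is not a cross modulo trivial matrices. So $\dim\Lambda=1$ exactly when $\Lambda$ contains no nonzero cross.

For a cross in $\Lambda$, compare two tight $(n-1)$-eqcols: one with $C_j=\{u\}$ and $|C_{n-1}|=2$, and one with $C_j=\{u,v\}$, $v\in Q$. This gives $\pi=0$, so the cross is in $\Lambda(W)$. Conversely, a cross in $\Lambda(W)$ has $q=0$ on the last segment by level $n$. It then vanishes on all tight $(n-1)$-eqcols, and so belongs to $\Lambda$. Thus we have a facet exactly when $\Lambda(W)=0$. Now apply Lemma \ref{L:segments}.
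\end{proof}

For $j<\chi_{eq}(G)$, the paper \cite{MNS14} uses sharper coefficients in the subneighborhood and outside-neighborhood inequalities. Theorems 16 and 23 of that paper reduce those versions to the case $j=\chi_{eq}(G)$, where the coefficients agree with the ones above.

When $j\ge\Delta+2$, the conditions can be stated without reference to colorings.

\begin{corollary}\label{C:sparse}
Let $j\ge\Delta+2$, and keep the hypotheses and notation of the corresponding statements above.
\begin{itemize}
\item[\emph{(i)}] For $l\ge j$, the polytope $T_l$ is the convex hull of the stable subsets of $N(u)$ of size at most $\lceil n/l\rceil$. If $\alpha(N(u))\le\lceil n/j\rceil$, every facet of the stable set polytope of $G[N(u)]$ gives a facet \eqref{E:weighted}.
\item[\emph{(ii)}] The third condition of Proposition \ref{P:rank} holds if and only if $3=\alpha(S\cup\{v\})\le\lceil n/j\rceil$ for every $v\notin S$ with $Q\subset N(v)$.
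\item[\emph{(iii)}] The subneighborhood inequality defines a facet if and only if $\alpha(S)<\alpha(S\cup\{v\})\le\lceil n/j\rceil$ for every $v\in N(u)\setminus S$.
\item[\emph{(iv)}] The outside-neighborhood inequality always defines a facet.
\item[\emph{(v)}] If $\kappa=\lceil n/k\rceil\ge3$ with $k\ge j$, the clique-neighborhood inequality defines a facet if and only if $Q$ is a maximal clique of $G-N[u]$ and $\alpha(P)\ge b_j$.
\end{itemize}
\end{corollary}

\begin{proof}
By the Hajnal--Szemer\'edi theorem \cite{HS}, a graph of maximum degree at most $\Delta$ has an equitable coloring with any number of colors from $\Delta+1$ up to its order. Let $j\le r\le n$. Applying this to $G-C$ with $r-1$ colors shows that every stable set $C$ of size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$ is a class of an $r$-eqcol. A stable set $B$ with $|B|<\lfloor n/r\rfloor$ can be enlarged by a vertex outside $N[u]$, because $(|B|+1)(\Delta+1)<n$. So every stable set $B$ with $|B|\le\lceil n/r\rceil$ extends, by vertices outside $N[u]$, to a class of an $r$-eqcol of size $\max\{|B|,\lfloor n/r\rfloor\}$.

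This gives (i). It also gives (ii), since every stable triple is a class at level $\lceil n/2\rceil-1$ when $j<n/2$. For (iii), the first condition of Proposition \ref{P:sub} always holds. The second requires each $v\in W$ to lie in one of the classes considered there, which implies the stated inequalities. Conversely, these inequalities provide classes with $C\cap W=\varnothing$ and with $C\cap W=\{v\}$ for each $v\in W$.

For (iv), every level $r\ge j$ other than $n-1$ is double. The family $\U_{\lfloor n/2\rfloor}$ contains every pair $\{u,v\}$ with $v\in W$, so $L(W)=\one_W^\perp$.

For (v), suppose first that $\alpha(P)<b_j$. Then (C1) fails at level $j$ if $b_j>\kappa$, and (C2) fails for the first segment if $b_j=\kappa$. Next, let $v\in W$ be adjacent to all of $Q$. No member of $\U_r$ contains $v$. A member of $\D_r$ containing $v$ would have more than $b_r$ vertices. Then $b_r=\alpha(N(u))+1$ and the class would meet $Q$, which is impossible. So $L(W)\ne\R^W$.

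Conversely, assume both conditions in (v). Then $\D_r\ne\varnothing$ for $j\le r\le n-2$, and $\U_r\ne\varnothing$ for $k\le r\le n-2$. As $k$ is in the first segment and level $n$ is double, (C1) and (C2) hold. Let $r=\lceil n/2\rceil-1$. Since $r\ge k\ge3$, the class sizes at level $r$ are $2$ and $3$. Each $v\in W$ has a non-neighbor $v'\in Q$, and both $\{u,v',v\}$ and $\{u,v'\}$ are in $\U_r$. Hence $L(W)=\R^W$.
\end{proof}

\section{Computational complexity of the facet conditions}\label{S:comp}

The sufficient conditions of \cite{MNS11} for the 2-rank inequalities can be tested by computing matchings. The next result shows that no test in polynomial time is exact for all $j$ unless $\mathrm P=\mathrm{NP}$, and it locates the color at which the problem becomes hard.

\begin{proposition}
Deciding whether a given 2-rank inequality defines a facet of $\ECP$ takes polynomial time for $j\ge n/3$, and is NP-complete for $j=\lceil n/3\rceil-1$. For this last value of $j$, the problem is also NP-complete for subneighborhood inequalities.
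\end{proposition}

\begin{proof}
If $j\ge n/3$, the members of $\C_j$ have at most three vertices. By Proposition \ref{P:rank}, it suffices to test whether a stable triple $C$ is in $\C_j$. This means that $X=\overline G-C$ has a vertex partition into edges and triangles with at least $j-1$ parts. The existence of a partition into edges and triangles can be decided in polynomial time \cite{CHP,HK}. We show that, if one exists, the largest number of parts is the matching number of $X$.

One edge from each part gives a matching, so the matching number is an upper bound. Suppose that this matching is not maximum, and shrink each triangle of the partition to a vertex. By the blossom shrinking lemma of Edmonds \cite{Ed65}, the remaining matching is not maximum in the shrunk graph. Its exposed vertices are the shrunk triangles, so an augmenting path joins two of them. Augment along this path, and match the two unused vertices in each of the two triangles. The new partition has one more part.

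Membership in NP follows from Propositions \ref{P:rank} and \ref{P:sub}, since polynomially many colorings certify their conditions. For hardness we reduce from \textsc{Partition into Triangles} \cite[GT11]{GJ}. Given a graph $H$ on $3m$ vertices, $m\ge1$, construct $\overline G$ as follows.
\begin{itemize}
\item Take $H$, a 5-cycle $s_1\dots s_5$, and four further vertices $u_1,u_2,v,t$.
\item Make $C=\{s_1,s_2,v,t\}$ a clique, and join $v$ to one vertex of $H$.
\item For each of $s_3,s_4,s_5,u_1,u_2$, add two new vertices that form a triangle with it.
\item Join $u_1$ to these ten new vertices and to all vertices of $H$.
\end{itemize}
Then $n=3m+19$. Take $j=m+6=\lceil n/3\rceil-1$ and $S=\{s_1,\dots,s_5,u_1,u_2\}$. We have $\alpha(S)=2$ and $Q=\{u_1,u_2\}$, and the first two conditions of Proposition \ref{P:rank} hold. The third concerns only $v$ and $t$.

The stable sets of $G$ that contain $v$ and two vertices of $S$ are $C-t$ and $C$. The set $C-t$ is not a class of any coloring, because $t$ would then be alone in its class. If $C\in\C_j$, then $C$ satisfies the condition for $v$. By fact (b) in the proof of Proposition \ref{P:rank}, $C-v$ then satisfies it for $t$. So the inequality defines a facet exactly when $C\in\C_j$.

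As $n=3j+1$, this holds exactly when $\overline G-C$ has a partition into triangles. Such a partition must contain the triangle added at $u_1$, and consequently the other four added triangles. What remains is $H$.

Finally, delete $u_2$ and its two added vertices, and decrease $j$ by one. Now $Q=\{u_1\}$, and the strengthened inequality of Proposition \ref{P:rank} is the subneighborhood inequality for $u_1$ and $\{s_1,\dots,s_5\}$. The same argument applies to it.
\end{proof}

The $S$-color inequalities are separated in \cite{MNS11} by a greedy algorithm. They can be separated exactly, and by Proposition \ref{P:color} this covers all facets containing the face $w_n=1$, other than those defined by $z_k\ge0$.

\begin{proposition}
Given a point $(x,w)$, a most violated $S$-color inequality can be found with $O(n^2)$ arithmetic operations.
\end{proposition}

\begin{proof}
The sets $S$ correspond to the sequences $0=d_0,d_1,\dots,d_n$ with $d_k-d_{k-1}\in\{0,1\}$. The violation is $\sum_k\bigl((d_k-d_{k-1})y_k-b_{Sk}z_k\bigr)$, and $b_{Sk}$ depends only on $k$ and $d_k$. Maximizing it is a longest path problem in an acyclic digraph with nodes $(k,d)$, $0\le d\le k\le n$, and at most two arcs leaving each node.
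\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BFNR} L. Bahiense, Y. Frota, T. F. Noronha and C. C. Ribeiro, A branch-and-cut algorithm for the equitable coloring problem using a formulation by representatives, \emph{Discrete Appl. Math.} 164 (2014), 34--46.

\bibitem{CCF} M. Camp\^elo, R. Corr\^ea and Y. Frota, Cliques, holes and the vertex coloring polytope, \emph{Inform. Process. Lett.} 89 (2004), 159--164.

\bibitem{CHP} G. Cornu\'ejols, D. Hartvigsen and W. Pulleyblank, Packing subgraphs in a graph, \emph{Oper. Res. Lett.} 1 (1982), 139--143.

\bibitem{Ed65} J. Edmonds, Paths, trees, and flowers, \emph{Canad. J. Math.} 17 (1965), 449--467.

\bibitem{Ed70} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

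\bibitem{HS} A. Hajnal and E. Szemer\'edi, Proof of a conjecture of P. Erd\H{o}s, in \emph{Combinatorial Theory and its Applications II}, North-Holland, 1970, 601--623.

\bibitem{HK} P. Hell and D. G. Kirkpatrick, Packings by cliques and by finite families of graphs, \emph{Discrete Math.} 49 (1984), 45--59.

\bibitem{HRS} B. Huber, J. Rambau and F. Santos, The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings, \emph{J. Eur. Math. Soc.} 2 (2000), 179--198.

\bibitem{MNS11} I. M\'endez-D\'iaz, G. Nasini and D. Sever\'in, Polyhedral results for the Equitable Coloring Problem, \emph{Electron. Notes Discrete Math.} 37 (2011). arXiv:1106.3349.

\bibitem{MNS14} I. M\'endez-D\'iaz, G. Nasini and D. Sever\'in, A polyhedral approach for the equitable coloring problem, \emph{Discrete Appl. Math.} 164 (2014), 413--426. Theorem numbers refer to arXiv:1106.3348.

\bibitem{MZ} I. M\'endez-D\'iaz and P. Zabala, A cutting plane algorithm for graph coloring, \emph{Discrete Appl. Math.} 156 (2008), 159--179.

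\bibitem{Meyer} W. Meyer, Equitable coloring, \emph{Amer. Math. Monthly} 80 (1973), 920--922.
\end{thebibliography}

\end{document}
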